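# The Whole Queue: State Distributions of SOAP Policies and a Sharp Bound on the M/G/1 Gittins Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOAP framework gives the response time of a single job in an M/G/1 queue with age-based priorities. We find the joint distribution of the descriptors and ages of *all* jobs in the system. The result covers every SOAP policy with first-come, first-served tiebreaking and a real-valued rank function that is upper semicontinuous in age, monotonic or not. It holds at any load $\rho<1$, both in steady state and at an exponential time after an empty start. With the same tools we prove that, under the Gittins index policy, the steady-state number of jobs satisfies $P(N\ge n)\le\rho^n$ for all $n$. This holds for every job size distribution and any size information revealed on arrival. The Gittins queue is thus stochastically no longer than the processor sharing queue, with equality in the M/M/1.

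## 1 Introduction

A scheduling policy can be judged from two places. A job sees its response time. The system sees its queue: how many jobs are present, how many have been preempted, and how much memory they hold.

For the M/G/1, the first view is well understood. Scully, Harchol-Balter, and Scheller-Wolf [17] found the response time distribution of the *SOAP* policies, which serve the job of least *rank*, where rank depends on a job's static descriptor and its age. The second view has been worked out one policy at a time.

- *First-come, first-served* (FCFS) and *class-based priority* have classical queue length transforms [8].
- *Processor sharing* (PS) has $P(N\ge n)=\rho^n$ for every size distribution [6].
- *Foreground-background* (FB) and *shortest remaining processing time* (SRPT) each have their own analysis of the full state [12, 13].

Little's law turns response times into a mean queue length, but its distributional form needs jobs to leave in order of arrival. To our knowledge, the following questions have therefore remained open.

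- What is the queue length distribution when ranks rise and fall with age, as under the Gittins index policy or preemption at checkpoints?
- If a job's memory use depends on its age, how is the total memory distributed?
- The Gittins index policy minimizes mean queue length. Can it pay for this by exceeding some level more often than PS does?

The concern in the last question is real. The policy can have the worst possible response time tail [18], and FCFS can have a lighter queue length tail (Proposition 5.2).

### 1.1 Contributions

We work in the stable M/G/1 with FCFS tiebreaking and real ranks that are upper semicontinuous in age.

- We *determine the state distribution* of every such SOAP policy through one linear equation, which a geometric series solves (Theorem 4.2). In steady state, the solution is an explicit random modification of the PS state (Corollary 4.3).
- We *solve the equation in closed form* for all nondecreasing rank functions and for the two nonmonotonic policies in the case study of [17] (Section 5).
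- We prove that *the Gittins index policy is stochastically at least as good as PS* in steady-state queue length (Theorem 6.1). It is therefore at least as good for every nondecreasing cost of $N$.

The main obstacle is that a response time analysis may discard every job that the tagged job outranks, whereas we must keep those jobs and their correlations. We do so by tagging *the job in service*. On arrival, that job saw a typical state, so the state distribution can be expressed in terms of itself. A reordering of work, which we call *flattening*, reduces this relation to an equation in one variable.

### 1.2 Related Work

The closest results on state distributions are Schassberger's for FB [12] and SRPT [13]; see also the survey [10]. Lemma 3.4 is a version of the Pessimism Principle of [17], which we prove in the form we need. Our series extends Beneš's series for the workload [1]. Reordering work in last-come, first-served order is a classical device [2, 3].

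The Gittins index policy minimizes $E[N]$ in the M/G/1 [4, 16], and bounds on its mean are known in more general systems [5, 15]. The bound $P(N\ge n)\le\rho^n$ was known in special cases where the policy is stochastically optimal, namely known sizes [14] and monotonic hazard rates [11]. Nuyens [9] uses such optimality to bound the maximum queue length under FB. Proposition 5.2 shows that this route is closed in general. Our proof instead starts from a form of Weber's prevailing charge identity [19]; see also [15].

## 2 System Model and SOAP Policies

### 2.1 Jobs and States

Jobs arrive in a Poisson process of rate $\lambda$. Each has a *descriptor* $D$, taking values in a standard Borel space and revealed on arrival, and a *size* $X>0$. The pairs $(D,X)$ are i.i.d., and $\rho=\lambda E[X]<1$. Write $\bar F_d(a)=P(X>a\mid D=d)$. A job's *age* is the service it has received, and it leaves when its age reaches its size.

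The *state* $Z$ is the multiset of pairs $(d,a)$ of the jobs present, and $N=|Z|$. A parameter $s\ge0$ says when we observe it.

- If $s=0$, we observe the steady state, which is empty with probability $p=1-\rho$.
- If $s>0$, we start empty and observe at an independent exponential time of rate $s$. The system is then empty with probability $p=s/\theta$, where $\theta>0$ solves $\theta=s+\lambda(1-E[e^{-\theta X}])$.

Both values of $p$ are classical and hold for all work-conserving policies.

### 2.2 SOAP Policies

A *rank function* is a measurable real function $r(d,a)$ that is upper semicontinuous in $a$. The *worst rank* between ages $b$ and $a$ is
$$w_d(b,a)=\max_{b\le c\le a}r(d,c).$$
We state the least-rank rule in a way that needs no smoothness.

**Definition 2.1.** If job $K$ has age $a_K$, its *pieces* are the pairs $(K,b)$ with $a_K<b<X_K$. The *key* of $(K,b)$ is
$$\bigl(w_{d_K}(a_K,b),\ \text{arrival time of }K,\ b\bigr).$$
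The *SOAP policy* $\pi$ computes all keys at each arrival. Until the next arrival, it works through the pieces at unit rate in lexicographic order of key. That is, after time $u$ the served pieces form an initial segment of total length $u$, unless all have been served.

This serves the job of least rank, breaks ties by FCFS, and shares the server among tied jobs whose ranks are rising. A job's size affects the schedule only once the job completes.

Real ranks suffice for the usual policies. FCFS has $r=0$, FB has $r=a$, and SRPT has $r(x,a)=x-a$. To allow preemption only at a closed set of checkpoint ages, use nonnegative ranks at the checkpoints and rank $-1$ elsewhere.

### 2.3 Thresholds and Clusters

A *threshold* is a set of ranks of the form $(-\infty,y)$ or $(-\infty,y]$, written ${<}y$ or ${\le}y$. We allow $y=-\infty$, which gives the empty set. The *cutoff* for threshold $I$ is
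$$c_I(d,a)=\inf\{b\ge a: r(d,b)\notin I\}.$$
A job is *$I$-stopped* if $c_I(d,a)=a$. A job served to its cutoff for $I$ is $I'$-stopped for every $I'\subseteq I$.

**Definition 2.2.** Consider a busy period, started by one new job, in which each job is served only until it completes or reaches age $c_I(d,0)$. The *$I$-cluster* is the multiset of states of the jobs left unfinished at the end.

## 3 How to See the Whole System from One Job

### 3.1 Flattening

For $y\ge-\infty$, the *flattened policy* $\pi_y$ follows Definition 2.1 with two changes. It uses the rank function $r\vee y=\max\{r,y\}$, and among pieces whose key has first coordinate $y$, later arrivals go first. Thus $\pi_{-\infty}=\pi$. We run all these policies on the same arrivals.

**Lemma 3.1.** *Under $\pi_y$, recomputing the keys at any time preserves the relative order of the unserved pieces.*

The proof is in Appendix A. Next, call $\min\{X_K,c_{\le v}(d_K,a_K)\}$ the *$v$-projected age* of job $K$. Let $W_v$ be the sum over all jobs of projected age minus age.

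**Lemma 3.2 (Flattening).** *Let $y\le v$. At all times, $\pi_y$ and $\pi_v$ have the same $v$-projected ages and the same $W_v$.*

*Proof.* We use induction on the arrivals in a busy period. Suppose the projected ages agree just after an arrival. By work conservation, $W_v$ agrees too.

In both systems, pieces below the projected ages have first coordinate at most $v$. A piece $(K,b)$ above the projected age $\bar a$ has first coordinate $w_{d_K}(\bar a,b)>v$, so these pieces are ordered identically in the two systems. Both systems therefore spend time $W_v$ reaching the projected ages, which do not change meanwhile. From then until the next arrival, their ages are identical. An arrival adds the same projected age to both. ∎

### 3.2 The View from the Server

Insert a tagged job $J$, with a fresh pair $(D,X)$, at the observation time. Let $T(a)$ be the time $J$ takes to reach age $a$.

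**Lemma 3.3.** *Let $\Phi\ge0$ be a function of the descriptors, ages, and sizes of the jobs present. Under $\pi_y$,*
$$E[\Phi;\,Z\ne\emptyset]=\lambda E\int_0^X e^{-sT(a)}\,\Phi_{T(a)}\,da,$$
*where $\Phi_{T(a)}$ is the value of $\Phi$ when $J$ reaches age $a$.*

*Proof.* The left side is the expected integral of $\omega(t)\Phi_t$ over nonempty times. Here $\omega(t)=se^{-st}$ if $s>0$, and $\omega=1_{[0,1]}$ in the stationary system if $s=0$.

At nonempty times the service rates sum to $1$. So the integral equals the sum, over jobs, of the integral of $\omega\Phi$ with respect to that job's age. By the Mecke formula [7], an expected sum over Poisson arrivals equals $\lambda\int dt$ of the expected summand for a job inserted at time $t$. For $s>0$, now use $\omega(t+T(a))=\omega(t)e^{-sT(a)}$. For $s=0$, use shift invariance and $\int\omega=1$. ∎

### 3.3 The Pessimism Principle for States

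The path up to age $a\le X$ is unchanged if we give $J$ infinite size, so we do this from now on. Given $D=d$, the resulting path is independent of $X$. Since $\rho<1$, job $J$ reaches every age.

Call an age $a>0$ *regular* if $J$ has that age at exactly one time and no job arrives at that time. All but countably many ages are regular. Call other jobs *old* or *new* according to whether they arrived before or after $J$. Define the threshold
$$I_y(d,b,a)=({\le}y)\cup({<}w_d(b,a)).$$

**Lemma 3.4.** *Let $a$ be regular under $\pi_y$, and let $w=w_d(0,a)$. Between the insertion of $J$ and the time it reaches age $a$, the following hold.*

1. *If $w\le y$, old jobs are not served. If $w>y$, each old job is served exactly until it completes or reaches its cutoff for ${\le}w$.*
2. *A new job that arrives when $J$ has age $b$ is served exactly until it completes or reaches its cutoff for $I_y(d,b,a)$.*
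3. *Each such job receives this service while $J$ has ages $b'$ with $I_y(d,b',a)=I_y(d,b,a)$, where $b=0$ for old jobs.*

*Proof.* Fix another job $K$. By Lemma 3.1, the pieces of $J$ and $K$ are served in the order assigned when the later of the two arrived.

When $J$ reaches age $a$, every piece of $K$ that precedes a piece of $J$ below $a$ has been served. No piece that follows a piece of $J$ above $a$ has been served. Any other pieces of $K$ are served while $J$ waits at age $a$, so by regularity they have length zero. Thus $K$ has been served exactly on its pieces that precede $(J,a)$. The key of $(J,a)$ has first coordinate $m=y\vee w_d(b,a)$, and comparing keys gives parts 1 and 2.

Let $b^*$ be the first age in $[b,a]$ at which $r\vee y$ equals $m$. The pieces of $J$ in $(b^*,a]$ are consecutive in the order. So $K$ receives its service while $J$ has age $b'\in[b,b^*]$. At such ages $y\vee w_d(b',a)=m$, which gives part 3. ∎

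## 4 State Distribution of SOAP Policies

Fix a measurable function $f(d,a)$ with values in $[0,1]$. We compute $E\prod_{x\in Z}f(x)$, which determines the law of $Z$ as $f$ varies. Taking $f\equiv z$ gives $E[z^N]$. Taking $f=e^{-\sigma m}$ gives the Laplace transform of total memory when a job holds memory $m(d,a)\ge0$.

For a job $K$ with state $(d,a)$, size $X$, and cutoff $c=c_I(d,a)$, define
$$\Gamma_{I,\theta}(K)=e^{-\theta(\min\{X,c\}-a)}f(d,c)^{1(X>c)},\qquad g_{I,\theta}(d,a)=E[\Gamma_{I,\theta}\mid D=d,\,X>a].$$
Let $\theta_I$ be the nonnegative solution of
$$\theta=s+\lambda\bigl(1-E[g_{I,\theta}(D,0)]\bigr).\tag{1}$$
It exists and is unique because the right side is $\rho$-Lipschitz in $\theta\ge 0$. When $s=0$, the usual branching decomposition of a busy period shows that $1-\theta_I/\lambda$ is the expected product of $f$ over an $I$-cluster.

### 4.1 New Jobs

**Lemma 4.1.** *Under $\pi_y$, condition on $D=d$ and on the system that $J$ finds, including job sizes. Write $I(b)=I_y(d,b,a)$, and let $W$ be the total service that Lemma 3.4 assigns to old jobs. For almost every $a$,*
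$$E\Bigl[e^{-sT(a)}\prod_{\text{new jobs present at }T(a)}f\Bigr]=e^{-C},\qquad C=\theta_{I(0)}W+\int_0^a\theta_{I(b)}\,db.$$

*Proof.* By Fubini's theorem, almost every $a$ is almost surely regular. Fix such an $a$, and let $b(u)$ be the age of $J$ at time $u$ after insertion. Give a job $K$ arriving at time $u$ the threshold $I_K=I(b(u))$. Let $S_K=\min\{X_K,c_{I_K}(d_K,0)\}$, and let $\Gamma_K$ be $\Gamma_{I_K,\theta_{I_K}}(K)$ evaluated on arrival.

By (1), $\lambda(1-E[\Gamma_K\mid I_K])=\theta_{I_K}-s$. Hence
$$\mathcal M_t=\exp\Bigl(\int_0^t(\theta_{I(b(u))}-s)\,du\Bigr)\prod_{\text{new }K\text{ arrived by }t}\Gamma_K,$$
stopped at $T(a)$, is a martingale for the filtration that reveals sizes on arrival.

The server is busy throughout. Splitting time according to the job served and using Lemma 3.4,
$$\int_0^t\theta_{I(b(u))}\,du\le C+\sum_{\text{new }K\text{ arrived by }t}\theta_{I_K}S_K,$$
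with equality at $t=T(a)$. So $\mathcal M$ is bounded by $e^C$, and $\mathcal M_{T(a)}$ is $e^C$ times the random variable in the statement. Optional stopping completes the proof. ∎

### 4.2 The Whole State

Define
$$\kappa(y,d,a)=g_{\le y,\;\theta_{<y}}(d,a)\,\exp\Bigl(-\int_0^a\theta_{I_y(d,b,a)}\,db\Bigr).$$
For $y=-\infty$, the first factor is $f(d,a)$.

**Theorem 4.2 (SOAP State Distribution).** *For every SOAP policy of Section 2 and every $s\ge0$,*
$$E\prod_{x\in Z}f(x)=H(-\infty),$$
*where $H$ is the unique bounded solution of*
$$H(y)=p+\lambda E\int_0^X\kappa(y,D,a)\,H\bigl(y\vee w_D(0,a)\bigr)\,da.\tag{2}$$
*Explicitly, let $(D_i,A_i)$ be i.i.d. with law $P(D\in \mathrm{d}d)\,\bar F_d(a)\,da/E[X]$. Let $y_1=-\infty$ and $y_{i+1}=y_i\vee w_{D_i}(0,A_i)$. Then*
$$E\prod_{x\in Z}f(x)=p\sum_{n\ge0}\rho^n\,E\prod_{i=1}^n\kappa(y_i,D_i,A_i).\tag{3}$$

*Proof.* Write $\Gamma_y=\Gamma_{\le y,\,\theta_{<y}}$. Define $H(y)=E\prod_K\Gamma_y(K)$ under $\pi$, with the product over jobs present. Then $H(-\infty)$ is the quantity we want.

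The product for $H(v)$ depends only on $W_v$, the descriptors and sizes, and the $v$-projected ages. By Lemma 3.2, it is the same under $\pi$ as under any $\pi_y$ with $y\le v$.

We compute $H(y)$ under $\pi_y$. The empty system contributes $p$, and Lemma 3.3 gives the rest. Given $D=d$ and $X>a$, the size of $J$ is independent of the path up to $T(a)$. So the factor of $J$ averages to $g_{\le y,\theta_{<y}}(d,a)$.

By Lemma 3.4, the new jobs still present are $({\le}y)$-stopped, so $\Gamma_y=f$ for them. Lemma 4.1 therefore handles the new jobs together with $e^{-sT(a)}$. It yields the exponential in $\kappa$, times $e^{-\theta_{I(0)}W}$.

It remains to combine this last factor with the old jobs. Let $w=w_d(0,a)$.

- If $w\le y$, then $W=0$ and the old jobs are untouched. Their product has expectation $H(y)$.
- If $w>y$, then $I(0)$ is ${<}w$ and $W$ is the value of $W_w$ at insertion. The surviving old jobs sit at their $w$-projected ages, where $\Gamma_y=f$. The combined factor is the product of $\Gamma_w$ over the jobs that $J$ found, which has expectation $H(w)$.

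This proves (2). Since $0\le\kappa\le1$, the linear part of (2) has norm at most $\rho<1$. Uniqueness and (3) follow by iteration. ∎

**Corollary 4.3.** *The following construction produces the steady state.*

1. *Draw $n$ with probability $(1-\rho)\rho^n$. Draw jobs with states $(D_1,A_1),\dots,(D_n,A_n)$ and sizes distributed as $(X\mid D=D_i,\,X>A_i)$. Define $y_i$ as in Theorem 4.2.*
2. *Serve job $i$ until it completes or reaches its cutoff for ${\le}y_i$. During this service, add $({<}y_i)$-clusters at Poisson rate $\lambda$.*
3. *At each point $b$ of a rate-$\lambda$ Poisson process on $[0,A_i]$, add an $I_{y_i}(D_i,b,A_i)$-cluster.*

*All Poisson processes and clusters are drawn independently.*

*Proof.* Given $n$ and the pairs $(D_i,A_i)$, the contributions of different $i$ are independent. The product of $f$ over the $i$th contribution has expectation $\kappa(y_i,D_i,A_i)$. Now compare with (3). ∎

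Step 1 draws exactly the steady state of PS [6]. The policy enters only through steps 2 and 3.

## 5 New Analyses for Specific Policies

### 5.1 Nondecreasing Ranks

Define a function and a finite measure by
$$m(y)=\lambda E\int_0^X\kappa(y,D,a)1(r(D,a)\le y)\,da,$$
$$\nu(dy)=\frac{\lambda}{1-m(y)}\,E\int_0^X f(D,a)\,e^{-a\theta_{<y}}\,1(r(D,a)\in dy)\,da.$$

**Proposition 5.1.** *If $r$ is nondecreasing in age and $\nu^{c}$ is the atomless part of $\nu$, then*
$$E\prod_{x\in Z}f(x)=p\,e^{\nu^c(\mathbb R)}\prod_y\bigl(1+\nu(\{y\})\bigr).$$

*Proof.* Here $w_d(b,a)=r(d,a)$. When this exceeds $y$, we have $\kappa(y,d,a)=f(d,a)e^{-a\theta_{<r(d,a)}}$, which does not depend on $y$. So $G=(1-m)H$ solves $G(y)=p+\int_{(y,\infty)}G\,d\nu$. The stated product is the standard solution of this linear equation, evaluated at $y=-\infty$. ∎

For FCFS, $\nu$ has one atom, and we recover the Pollaczek–Khinchine formula. For FB, $\nu$ is atomless, and we recover the known exponential form [10, 12].

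### 5.2 Case Study: SERPT and the Gittins Index

We revisit the example of [17], in which $X$ is $2$ or $14$ with equal probability. For $a<2$, the rank is $4-2a$ under the Gittins index policy and $8-a$ under *shortest expected remaining processing time* (SERPT). For $a\ge2$, both have rank $14-a$.

Let $b$ be the age at which a long job returns to its initial rank $y_0$. Thus $b=10$ for Gittins and $b=6$ for SERPT. Take $s=0$ and $f\equiv z$, and set
$$\theta_0=\lambda(1-z),\qquad\theta_1=\lambda\Bigl(1-\frac{1+z}2e^{-2\theta_1}\Bigr),\qquad\sigma(t)=\int_0^te^{-\theta_1a-\theta_0(t-a)}da.$$
The worst rank $w(0,a)$ is always $y_0$ or $12$, so (2) is triangular:
$$H(12)=\frac{1-\rho}{1-\lambda E\int_0^Xe^{-\theta_1a}da},$$
$$H(y_0)=\frac{1-\rho+\frac\lambda2H(12)\bigl(z\int_2^be^{-\theta_1a}da+e^{-\theta_1b}\sigma(14-b)\bigr)}{1-\frac\lambda2(1+z)\sigma(2)},$$
$$E[z^N]=1-\rho+\lambda zH(y_0)\int_0^2e^{-\theta_0a}da+\frac{\lambda z}2H(12)\int_2^{14}e^{-\theta_1\min\{a,b\}-\theta_0(a-b)^+}da.$$
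Differentiating at $z=1$ gives
$$E[N]=8\lambda+\frac{25\lambda^2}{(1-2\lambda)(1-8\lambda)}+\frac{k\lambda^2}{1-2\lambda},$$
with $k=13$ for Gittins and $k=15$ for SERPT. By Little's law, this agrees with [17].

The same example shows that minimizing the mean need not minimize the tail.

**Proposition 5.2.** *In this example with $\lambda=0.001$, the probability $P(N\ge n)$ is larger under Gittins than under FCFS for infinitely many $n$.*

*Proof.* Let $z=400$. Under FCFS, $E[z^N]<\infty$ by the Pollaczek–Khinchine formula, because $E[e^{\lambda(z-1)X}]<135<z$.

Under Gittins, each busy period begins by forming a $({\le}4)$-cluster of $M$ jobs. None of them can leave in the next $12$ time units, so it suffices to show that $\xi=E[z^M]$ is infinite. We have $\xi=\frac{1+z}2e^{2\lambda(\xi-1)}$. This has no finite solution, because $1+z>e^{2\lambda-1}/\lambda$. ∎

## 6 The Gittins Index Policy vs. Processor Sharing

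The Gittins index policy is the SOAP policy with
$$r(d,a)=\inf_{b>a}\frac{\int_a^b\bar F_d(t)\,dt}{\bar F_d(a)-\bar F_d(b)},$$
where we set $r(d,a)=0$ if $\bar F_d(a)=0$. In this section, $s=0$.

**Theorem 6.1.** *Under the Gittins index policy, for every joint distribution of $(D,X)$ with $\rho<1$, the steady-state queue length satisfies*
$$P(N\ge n)\le\rho^n\qquad\text{for all }n\ge0.$$
*Equality holds in the M/M/1 with no size information.*

The proof has three steps. We charge service time to departures under flattened policies, count those departures by level crossing, and bound the clusters that the count produces.

### 6.1 Conventions

For power series with nonnegative coefficients, write $F\preceq G$ if $\sum_{m\ge n}F_m\le\sum_{m\ge n}G_m$ for all $n\ge0$. This order is preserved by sums, integrals, and products. The theorem says that $E[z^N]\preceq(1-\rho)/(1-\rho z)$.

When $d$ is fixed we omit it, and we write $c_y(a)$ for $c_{\le y}(d,a)$. Define
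$$V_y(a)=\int_0^a\bar F(t)\,dt+y\bar F(a).$$
The following facts are standard in substance [4, 15, 19]. Appendix B proves them for arbitrary distributions.

**Lemma 6.2.** *The Gittins rank is upper semicontinuous. For $y\ge0$, the age $c_y(a)$ minimizes $V_y$ on $[a,\infty]$. Moreover,*
$$V_y(c_y(0))=\int_0^y\bar F(c_v(0))\,dv,\qquad\int_a^\infty\bar F(t)\,dt=\int_0^\infty\bar F(c_v(a))\,dv.\tag{4}$$

Fix $y\ge0$. A job's *fresh work* is its first $S_y=\min\{X,c_y(0)\}$ units of service. The job is *big* if $X>c_y(0)$. Let $q_y$ be the probability that a job is big, and let $\rho_y=\lambda E[S_y]$. By (4),
$$x_y:=\rho_y+\lambda yq_y=\lambda\int_0^yq_v\,dv,\qquad x_y\uparrow\rho\text{ as }y\to\infty.\tag{5}$$

Let $M_y$ be the size of a $({\le}y)$-cluster. Let $O_y(a)$ be the number of other jobs present under $\pi_y$ when $J$ reaches age $a$. We use three power series:
$$Q_y=\sum_{n\ge0}P(M_y>n)z^n,\qquad\Delta_y=\lambda E[z^{O_y(X)};\,X>c_y(0)],$$
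$$u_y=E[z^N;\text{ no fresh work remains}]\quad\text{under }\pi_y.$$

By Lemma 3.4, no fresh work remains under $\pi_y$ when a job is at a regular age above $c_y(0)$. So $\pi_y$ serves fresh work whenever there is any, and Lemma 3.3 gives
$$u_y=1-\rho+\lambda z\,E\int_{S_y}^Xz^{O_y(a)}\,da.\tag{6}$$
At $z=1$ we have $u_y(1)=1-\rho_y$ and $Q_y(1)=E[M_y]=q_y/(1-\rho_y)$.

Finally, Lemma 6.2 gives $c_0(a)=a$ whenever $\bar F(a)>0$. By Lemma 3.2, $\pi_0$ is then the Gittins index policy itself, and $u_0=E[z^N]$.

### 6.2 Charging Service to Departures

**Lemma 6.3.** $\displaystyle u_y\preceq1-\rho+z\int_0^\infty\Delta_{y\vee v}\,dv.$

*Proof.* Fix $d$. For $x>c_v(0)$, let $\ell_v(x)=\sup\{b<x:r(b)>v\}$. We first show that for every measurable $h\ge0$,
$$E\int_0^Xh(a)\,da=\int_0^\infty E[h(\ell_v(X));\,X>c_v(0)]\,dv.\tag{7}$$
Each side integrates $h$ against a measure, and by (4) the measures have the same total mass. The event $\{\ell_v(X)>a\}$ is contained in $\{X>c_v(a)\}$ and contains $\{X>c_v(a')\}$ for all $a'>a$. By (4), both measures therefore give $(a,\infty)$ the mass $\int_a^\infty\bar F$. This proves (7).

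Now also fix the arrivals and sizes of all other jobs. Call an age *exceptional* if it is not regular under $\pi_y$, or if the rank there exceeds its limit superior from the right. There are only countably many exceptional ages, so they have no mass in (7).

*Claim.* If $\ell=\ell_v(x)$ is not exceptional and $\ell>c_y(0)$, then $O_y(\ell)\le O_{y\vee v}(x)$.

Let $v'=y\vee v$, and let $t$ be the time at which $J$ has age $\ell$ under $\pi_y$. For every $b<\ell$ we have $w(b,\ell)>v$, and we also have $w(0,\ell)>y$. By Lemma 3.4, all other jobs present at time $t$ are $({\le}v')$-stopped.

We next show that $\pi_{v'}$ has the same ages at time $t$. This is trivial if $v'=y$, so suppose $v'=v$. Before time $t$, the $v$-projected age of $J$ is at most $\ell$. By Lemma 3.2 and continuity, $J$ has age at most $\ell$ at time $t$ under $\pi_v$. Every other job has age under $\pi_v$ at most its projected age, which is its age under $\pi_y$. Work conservation forces equality throughout.

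If $\ell=x$, then $t$ is also the first time $J$ reaches age $x$ under $\pi_{v'}$. Indeed, when $v'=v$, its projected age before $t$ is strictly below $x$. The claim then holds with equality.

If $\ell<x$, then $r\le v$ on $[\ell,x)$. Recompute the keys of $\pi_{v'}$ at time $t$. The pieces of $J$ below $x$ have first coordinate $v'$, and the pieces of the other jobs present have larger first coordinates. By Lemma 3.1, none of those jobs is served before $J$ reaches age $x$. This proves the claim.

To finish, apply (7) with $h(a)=1(O_y(a)\ge n,\ a>c_y(0))$. This is allowed because $O_y$ is independent of $X$ given $d$. By the claim,
$$E\int_{S_y}^X1(O_y(a)\ge n)\,da\le\int_0^\infty P\bigl(O_{y\vee v}(X)\ge n,\ X>c_{y\vee v}(0)\bigr)\,dv.$$
Average over $d$ and the other jobs, and use (6). ∎

### 6.3 Counting Departures

**Lemma 6.4.** $\Delta_y\preceq\lambda Q_yu_y$.

*Proof.* Under $\pi_y$, fresh work forms M/G/1 busy periods, possibly of length zero. Each leaves behind a $({\le}y)$-cluster that is independent of the past. Consider the number of big jobs, where we count each from the start of the fresh busy period in which it arrives until it departs. This count is stationary, and it equals $N$ whenever no fresh work remains.

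The count jumps up by a copy of $M_y$ at each arrival that finds no fresh work. Poisson arrivals see time averages, so the rate of jumps from at most $n$ to above $n$ is the coefficient of $z^n$ in $\lambda Q_yu_y$. By stationarity, this is also the rate of steps from $n+1$ down to $n$.

The downward steps are the departures of big jobs, with simultaneous departures ordered arbitrarily. At such a departure no fresh work remains, by continuity from the regular ages just before it. So a departure that steps from $n+1$ to $n$ leaves at most $n$ jobs behind. The coefficient of $z^m$ in $\Delta_y$ is the rate of big departures that leave $m$ jobs behind, and the lemma follows. ∎

### 6.4 Bounding the Clusters

Define
$$U_y=\frac{Q_y}{1-\lambda yzQ_y}=\sum_{k\ge0}(\lambda yz)^kQ_y^{k+1}.$$
This is finite at $z=1$ because $x_y<1$.

**Lemma 6.5.** *For $y>0$, we have $U_y\preceq q_y/(1-x_yz)$.*

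*Proof.* We replace each job by a memoryless substitute, show that this enlarges the clusters, and then compute.

*Step 1: the substitute.* Fix $d$. Let $c=c_y(0)$ and $q=\bar F(c)$, and for $a\le c$ let $\Psi(a)=yq+\int_a^c\bar F$. The inequality $V_y(a)\ge V_y(c)$ says that $y\bar F(a)\ge\Psi(a)$. Hence
$$\Psi(0)\le y\qquad\text{and}\qquad\Psi(a)\le\Psi(0)e^{-a/y}.$$
Define $c'\in[0,\infty]$ by $\Psi(0)e^{-c'/y}=yq$. Then $c'\ge c$.

With probability $1-\Psi(0)/y$, the substitute job completes without service. Otherwise it has an exponential size of mean $y$ and cutoff $c'$. It is big with the same probability $q$ as the original job. Its fresh work $S'$ satisfies
$$E(S'-a)^+=\bigl(\Psi(0)e^{-a/y}-yq\bigr)^+\ge E(S_y-a)^+,\tag{8}$$
with equality at $a=0$. So the substitution preserves $q_y$, $\rho_y$, and $x_y$.

*Step 2: comparison.* Let $B$ indicate that a job is big. A cluster's size has the law of $B+Y(S_y)$, where $Y$ is an independent rate-$\lambda$ compound Poisson process whose jumps are cluster sizes.

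Take any compound Poisson process $Y$ with nonnegative integrable jumps, and let $\varphi(m)=(m-n)^+$. Then $\varphi_0(t)=E\varphi(Y(t))$ is nondecreasing and convex, and $\varphi_1(t)=E[\varphi(Y(t)+1)-\varphi(Y(t))]$ is nondecreasing. Given $d$, inequality (8) and $c\le c'$ yield
$$E\varphi(B+Y(S_y))=E\varphi_0(S_y)+q\varphi_1(c)\le E\varphi_0(S')+q\varphi_1(c')=E\varphi(B'+Y(S')).$$

The increasing convex order is preserved by independent sums and by mixtures. Induction on the number of generations, followed by monotone convergence, therefore gives $E(M_y-n)^+\le E(M_y'-n)^+$ for all $n$. This says $Q_y\preceq Q_y'$, so $U_y\preceq U'_y$. It remains to bound $U_y'$.

*Step 3: computation.* We now work only with substitutes, and drop primes and subscripts except on $c'$. Expectations include the descriptor. Let $\beta=\lambda(E[z^M]-1)=\lambda(z-1)Q$. Then $e^{\beta t}$ is the generating function of $Y(t)$, so it has nonnegative coefficients.

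The branching equation $E[z^M]=E[z^Be^{\beta S}]$ rearranges to
$$Q=q+\lambda QR,\qquad R=E\int_0^Sz^Be^{\beta(S-a)}\,da.$$
Multiplying $U(1-\lambda yzQ)=Q$ by $1-\lambda R$ then gives
$$U=q+\lambda UR+\lambda yqzU.\tag{9}$$

By memorylessness, $R=E\int_0^S\gamma(c'-a)\,da$, where
$$\gamma(t)=\frac1y\int_0^te^{(\beta-1/y)u}\,du+ze^{(\beta-1/y)t}.$$
We have $\gamma(0)=z$ and $\gamma'(t)=-(z-1)(1-\lambda yzQ)\,e^{(\beta-1/y)t}/y$. Therefore
$$zU-\gamma(t)U=(z-1)\cdot\frac Qy\int_0^te^{(\beta-1/y)u}\,du.$$
The right side is $z-1$ times a summable series with nonnegative coefficients, so all its tail sums are nonnegative. Thus $\gamma(t)U\preceq zU$ for all $t\in[0,\infty]$, and $UR\preceq E[S]\,zU$.

Substituting into (9) gives $U\preceq q+xzU$. Since $x<1$, iteration gives $U\preceq q/(1-xz)$. ∎

### 6.5 Proof of Theorem 6.1

Lemmas 6.3 and 6.4 give $u\preceq1-\rho+\mathcal Au$, where
$$(\mathcal Au)_y=\lambda z\Bigl(yQ_yu_y+\int_y^\infty Q_vu_v\,dv\Bigr).$$
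The operator $\mathcal A$ preserves $\preceq$. By (5), $(\mathcal Au)_y(1)=\rho-\rho_y\le\rho\,u_y(1)$, so $\mathcal A^ku$ has total mass at most $\rho^k$. Iterating the inequality gives
$$u\preceq\sum_{k\ge0}\mathcal A^k(1-\rho).$$

The right side is coefficientwise at most any solution of $u^*=1-\rho+\mathcal Au^*$ with nonnegative coefficients. One such solution is
$$u^*_y=\frac{G_y}{1-\lambda yzQ_y},\qquad G_y=(1-\rho)\exp\Bigl(\lambda z\int_y^\infty U_v\,dv\Bigr).$$
Indeed, $u^*_y=G_y+\lambda yzQ_yu^*_y$, while $G_y=1-\rho+\lambda z\int_y^\infty U_vG_v\,dv$ and $U_vG_v=Q_vu^*_v$.

Take $y=0$ and apply Lemma 6.5. By (5), $\lambda q_v\,dv=dx_v$, so
$$E[z^N]=u_0\preceq G_0\preceq(1-\rho)\exp\Bigl(\int_0^\rho\frac{z\,dx}{1-xz}\Bigr)=\frac{1-\rho}{1-\rho z}.$$
In the M/M/1 with no size information the Gittins rank is constant, so the policy is FCFS and equality holds. ∎

## 7 Conclusion

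The worst future rank, introduced in [17] to follow one job, also determines the distribution of the whole M/G/1 queue. For real upper semicontinuous ranks with FCFS tiebreaking, the steady state is the PS state with some jobs advanced and with Poisson clusters added. For the Gittins index policy, the same viewpoint shows that the M/M/1 tail $\rho^n$ bounds the queue length for every size distribution, however heavy its tail.

Our proofs use one server, Poisson arrivals, and descriptors fixed on arrival. It remains open whether Theorem 6.1 extends to jobs that reveal further information as they run.

## A Service Order Details

*Proof of Lemma 3.1.* Write $r$ for $r\vee y$, which is upper semicontinuous, and define $w$ from it. Suppose an unfinished job $K$ has gone from age $a$ to age $a'$ since the keys were last computed.

If $w(a,a')=r(a')$, then $w(a,b)=w(a',b)$ for all $b>a'$, and the keys of $K$ do not change.

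Otherwise $m=w(a,a')$ exceeds $r(a')$ and is attained before $a'$. By upper semicontinuity, $w(a,b)=m$ for all $b$ near $a'$. The pieces of $K$ with first coordinate $m$ form a consecutive block in the order, and this block contains both served and unserved pieces. So the served initial segment ends inside the block, which can happen for only one job.

The rest of the block is at the front of the order. Its keys can only decrease, they remain increasing in $b$, and no other key changes. The order is therefore preserved. ∎

## B Gittins Rank Details

*Proof of Lemma 6.2.* Fix $d$. Discarding a null set of descriptors, we may assume $\int_0^\infty\bar F<\infty$. For $y\ge0$, the function $V_y$ is right-continuous and lower semicontinuous on $[0,\infty]$, and continuous at $\infty$.

For $y>0$ and $\bar F(a)>0$, the definition of $r$ says that $r(a)<y$ exactly when $V_y(b)<V_y(a)$ for some $b>a$. By lower semicontinuity, this is an open condition on $a$. If the support has a finite upper end $a_{\max}$, then $r(a)\le(a_{\max}-a)^+$. Hence $r$ is upper semicontinuous.

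For $y>0$, let $c^*$ be the least minimizer of $V_y$ on $[a,\infty]$. Then $r<y$ on $[a,c^*)$. There are two cases.

- If $\bar F(c^*)>0$, then $r(c^*)\ge y$, so $c_{<y}(a)=c^*$.
- If $\bar F(c^*)=0$, then $c_{<y}(a)=\infty$ and $V_y(\infty)=V_y(c^*)$.

In both cases $c_{<y}(a)$ is a minimizer. For $y\ge0$, the cutoffs $c_{<v}(a)$ decrease to $c_y(a)$ as $v\downarrow y$. By right-continuity, $c_y(a)$ minimizes $V_y$ too.

The function $\mu(y)=\min_{b\ge a}V_y(b)$ is concave and $1$-Lipschitz, with supergradient $\bar F(c_y(a))$ at $y$. Therefore
$$\mu(y)=\int_0^a\bar F(t)\,dt+\int_0^y\bar F(c_v(a))\,dv.$$
Taking $a=0$ gives the first identity in (4). With expectations conditional on $d$, we also have $E[\min\{X,y\}]\le\mu(y)\le E[X]$. Letting $y\to\infty$ gives the second identity. ∎
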